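# BOUNDARY UNIQUENESS FOR DEEP SIGMOID, SILU AND GELU NETWORKS ON NON-POLYHEDRAL SEMIALGEBRAIC DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural networks with a continuous, monotonic activation and width at most the input dimension obey a maximum principle. Beise & Dias Da Cruz (2020) asked whether they are also determined by their boundary values, as harmonic functions are, and found counterexamples in dimension one. We study this question for networks of any width, depth and weights that are built from sigmoid, tanh, softplus, SiLU, Mish, GELU, sine and exponential neurons. We prove that the values on a semialgebraic set determine such networks exactly on the smallest finite union of affine subspaces containing that set. In dimension at least two, two networks that agree on an arbitrarily small spherical cap therefore agree everywhere. This fails for the arctan activation. For layered sigmoid, tanh, SiLU or GELU networks without zero rows, repeated rows up to sign, or unused neurons, the values on the cap also determine the architecture, and the weights up to permutations and signs. No genericity assumption is needed.

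## 1 INTRODUCTION

Training data rarely fill an open subset of the input space. They lie on a lower-dimensional set, for instance on a sphere after normalization. It is therefore natural to ask how much freedom a network retains away from such a set once its values on the set are fixed.

For narrow networks there is a well-known constraint. With a continuous, monotonic activation, width equal to the input dimension is too small for uniform universal approximation (Hanin & Sellke, 2017; Johnson, 2018). Beise & Dias Da Cruz (2020) traced this to a maximum principle. For harmonic functions, a maximum principle implies that boundary values determine interior values. The same authors pointed out that this deduction is unavailable for narrow networks, because the difference of two narrow networks need not be narrow. They then gave two sigmoid networks that agree at the end points of an interval and differ inside.

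In this work, we show that their sigmoid example depends on the boundary of an interval being a finite union of hyperplanes. On every semialgebraic boundary that is not contained in such a union, uniqueness holds, whatever the width and depth. The reason is algebraic, and the proof covers most of the smooth activations in current use.

We use the following notation. With $\Phi$ the standard normal distribution function, let
$$\mathrm{sig}(t)=\frac1{1+e^{-t}},\qquad \mathrm{sp}(t)=\log(1+e^t),$$
$$\mathrm{SiLU}(t)=t\,\mathrm{sig}(t),\qquad \mathrm{Mish}(t)=t\tanh(\mathrm{sp}(t)),\qquad \mathrm{GELU}(t)=t\,\Phi(t),$$
and put
$$\Sigma=\{\mathrm{sig},\ \tanh,\ \mathrm{sp},\ \mathrm{SiLU},\ \mathrm{Mish},\ \mathrm{GELU},\ \sin,\ \exp\}.$$

A *network* on $\mathbb R^n$ is a finite sequence of neurons $\sigma_j(p_j)$. Each *preactivation* $p_j$ is a real linear combination of $1,x_1,\dots,x_n$ and the earlier neurons, and the output is a further such combination. By $\mathcal N$ we denote the vector space of all outputs of networks with all $\sigma_j\in\Sigma$. Skip connections and mixed activations are thus allowed.

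A *layered* network with activation $\sigma$ has the form
$$p_1=W_1x+b_1,\qquad p_{l+1}=W_{l+1}\sigma(p_l)+b_{l+1},\qquad F=p_L. \tag{1}$$
Here $p_l$ is a vector with components $p_{l,j}$, and the layers $l<L$ are called hidden. By $\mathcal{NN}_\sigma(w)$ we denote the scalar layered networks of width at most $w$ and any depth.

A set is *semialgebraic* if it is a finite union of sets given by finitely many polynomial equations and inequalities. A *Nash manifold* is here a connected, semialgebraic, real analytic submanifold of $\mathbb R^n$. Every non-empty semialgebraic set $S$ is a finite union of Nash manifolds $M_1,\dots,M_r$ (Bochnak et al., 1998, Proposition 2.9.10). With $\operatorname{aff}$ the affine hull, we set
$$\langle S\rangle=\operatorname{aff}M_1\cup\dots\cup\operatorname{aff}M_r. \tag{2}$$
This is the smallest finite union of affine subspaces that contains $S$. Indeed, if a product of affine functions vanishes on $M_j$, then one factor does, by analyticity.

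## 2 RELATED WORK

Research on width equal to the input dimension has concentrated on approximation and separation. Besides the works above, we refer to Park et al. (2021) and Ren & Lim (2026).

A second line of research asks whether the function computed by a network determines its weights. For tanh, this was answered by Sussmann (1992) for one hidden layer and by Fefferman (1994) for deep networks under genericity conditions. Vlačić & Bölcskei (2021) removed those conditions for a class of tanh-type activations, and Grohs & Trödler (2026) derived stable sampling theorems for tanh. Polynomial activations are treated by Kohn et al. (2026) and ReLU by Zhang & Bölcskei (2026). In these works the inputs range over, or are sampled from, a full-dimensional domain. For analytic activations, values on an open set determine the function by the identity theorem. On a sphere or a curve that argument is not available.

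Our method comes from functional transcendence. Theorem 1 is an analogue for networks of the Ax–Lindemann theorem, and we use the differential forms of Ax (1971) and Rosenlicht (1976). Without the Gaussian integral, Proposition 1 below is the structure theorem of Risch (1979). Extensions to other integrals, including error functions, are studied by Rothstein & Caviness (1979) and Singer et al. (1985). Structure equations of the kind used in (4) appear in Blázquez-Sanz et al. (2021). In network theory, Marcotte & Bruna (2026) have applied Ax's theorem to interpolation by self-attention.

Our main contributions are the following.

1. For the class $\mathcal N$, the values on a semialgebraic set $S$ determine the values on $\langle S\rangle$ and at no other point. This settles boundary uniqueness in $\mathcal N$ for all semialgebraic domains.

2. For reduced layered networks with sigmoid, tanh, SiLU or GELU activation, the values on a Nash manifold that lies in no hyperplane determine the architecture, and the weights up to permutations and signs. For SiLU and GELU we know of no earlier result of this kind without genericity assumptions, even when the function is given on all of $\mathbb R^n$.

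3. For sigmoid and tanh networks of width $n\ge2$ on $\mathbb R^n$, boundary uniqueness also holds on every polytope with more than $4n^2$ pairwise non-parallel facets. It fails on a triangle.

## 3 UNIQUENESS ON SEMIALGEBRAIC SETS

**Theorem 1** (Uniqueness). *Let $S\subset\mathbb R^n$ be a non-empty semialgebraic set.*

1. *If $F,G\in\mathcal N$ agree on $S$, then they agree on $\langle S\rangle$.*
2. *For every $x_0\notin\langle S\rangle$ and every $\sigma\in\Sigma$, some $\sigma$-network with one hidden layer vanishes on $S$ but not at $x_0$.*

Boundaries of semialgebraic sets are semialgebraic, so we obtain the following.

**Corollary 1.** *Let $D\subset\mathbb R^n$ be non-empty, bounded, open and semialgebraic. The functions in $\mathcal N$ are determined on $D$ by their values on $\partial D$ if and only if $\partial D$ is not contained in finitely many hyperplanes. In that case they are determined on all of $\mathbb R^n$.*

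Much less than a whole boundary suffices. For $n\ge2$, any spherical cap determines a function in $\mathcal N$ everywhere. So does any arc of the curve $(t,t^2,\dots,t^n)$. In particular, no level set of a non-constant function in $\mathcal N$ contains a spherical cap.

**Corollary 2.** *If the restriction of $F\in\mathcal N$ to a Nash manifold $M$ has a semialgebraic graph, then $F$ is affine on $\operatorname{aff}M$.*

*Proof.* The graph is a Nash manifold in $\mathbb R^{n+1}$ on which the network $y-F(x)$ vanishes. By Theorem 1, its affine hull lies in the graph of $F$. This hull projects onto $\operatorname{aff}M$. $\square$

One might suspect that Corollary 1 holds for every analytic, strictly increasing activation, at least where the maximum principle applies. The next example shows that it does not.

**Example 1.** *Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero, and let $\ell_j(x)=2/\sqrt3+2v_j^Tx$. Then*
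$$\operatorname{Re}\prod_{j=1}^3(1+\mathrm i\ell_j)=1-\ell_1\ell_2-\ell_2\ell_3-\ell_3\ell_1=3(\|x\|^2-1).$$
*The sum $\sum_j\arctan\ell_j$ is a continuous argument of this product. It therefore takes a constant value $c\in\pi/2+\pi\mathbb Z$ on the unit circle, and takes this value nowhere else. Hence the networks $\arctan\ell_1+\arctan\ell_2$ and $c-\arctan\ell_3$ in $\mathcal{NN}_{\arctan}(2)$ agree on the circle and differ at every point inside.*

Nor can "semialgebraic" be replaced by "real analytic".

**Example 2.** *Let $\sigma\in\Sigma$ and $\sigma''(c)\ne0$. The networks*
$$F=\sum_{j=1}^n\sigma(c+\varepsilon x_j),\qquad G=2n\sigma(c)+\varepsilon^2\sigma''(c)-\sum_{j=1}^n\sigma(c-\varepsilon x_j)$$
*belong to $\mathcal{NN}_\sigma(n)$. On bounded sets, $F-G=\varepsilon^2\sigma''(c)(\|x\|^2-1)+O(\varepsilon^4)$ in the $C^2$ norm. For small $\varepsilon$, they thus agree on the analytic boundary of a strictly convex domain close to the unit ball, and differ inside it.*

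For the proof of Theorem 1 we restrict networks to a curve. The following lemma is proved in the appendix.

**Lemma 1.** *Let $M$ be a Nash manifold of positive dimension and $U$ a finite-dimensional space of real analytic functions on $M$. There is an analytic germ $\gamma:(\mathbb R,0)\to M$, with components algebraic over $\mathbb R(t)$, such that $f\mapsto f\circ\gamma$ is injective on $U$.*

We work in an algebraic closure of the field of meromorphic germs at $0\in\mathbb C$. The derivation $f\mapsto f'=df/dt$ extends to this field, and its constants are $\mathbb C$.

A *tower* is a sequence of fields $K_0\subset\dots\subset K_r=K$ of the following kind. The field $K_0$ is the algebraic closure of $\mathbb C(t)$. The field $K_i$ is the algebraic closure of $K_{i-1}(\theta_i)$, where the generator $\theta_i\notin K_{i-1}$ has one of three types:

- (E) $\theta_i=e^{u_i}$, with $u_i\in K_{i-1}$;
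- (L) $\theta_i=u_i$, with $e^{u_i}\in K_{i-1}$;
- (G) $\theta_i=\Phi(q_i)$, with $q_i,\ e^{-q_i^2/2}\in K_{i-1}$.

Here $u_i$ and $q_i$ are holomorphic germs. Each $K_i$ is closed under differentiation, and $t,\theta_1,\dots,\theta_r$ are algebraically independent over $\mathbb C$. We put
$$\Lambda=\mathbb C+\sum_i\mathbb Q\,u_i,$$
where the sum runs over the steps of types (E) and (L). For $u\in\Lambda$, both $u$ and $e^u$ lie in $K$. The main tool of this work says that a tower contains no unexpected exponentials or Gaussian integrals.

**Proposition 1.** *Let $K$ be the top field of a tower, and let $u,q$ be holomorphic germs.*

1. *If $u,e^u\in K$, then $u\in\Lambda$.*
2. *If $q$ is non-constant and $q,\Phi(q)\in K$, then $q=\pm q_i$ for some step of type (G).*

*Proof.* Let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb C$. Elements of $K$ are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent over $K$. In particular, $dt,d\theta_1,\dots,d\theta_r$ is a basis. We use the following fact (Rosenlicht, 1976, Proposition 4). If $c_1,\dots,c_s\in\mathbb C$ are linearly independent over $\mathbb Q$, $f_l\in K\setminus\{0\}$ and $v\in K$, then
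$$\sum_l c_l\frac{df_l}{f_l}+dv=0\quad\Longrightarrow\quad f_1,\dots,f_s,v\in\mathbb C. \tag{3}$$

Let $\iota$ denote contraction with the derivation, so that $\iota(df)=f'$. Its kernel $\Omega_0\subset\Omega$ has dimension $r$. For $u$ and $q$ as in the statement, note that $E=\Phi'(q)=(\Phi(q))'/q'$ lies in $K$, and define
$$\alpha(u)=\frac{d(e^u)}{e^u}-du,\qquad \omega(q)=\alpha(-q^2/2)=\frac{dE}{E}+q\,dq,$$
$$\beta(q)=d(\Phi(q))-E\,dq-\Phi(q)\,\omega(q).$$
All three forms lie in $\Omega_0$, and $\omega(q)\neq0$ by (3). Exterior differentiation gives
$$d\alpha(u)=0,\qquad d\beta(q)=\omega(q)\wedge\beta(q). \tag{4}$$

To step $i$ of the tower we attach the form $\alpha_i=\alpha(u_i)$ or $\beta_i=\beta(q_i)$, according to its type. In the latter case we also write $\omega_i=\omega(q_i)$. The form attached to step $i$ involves $d\theta_i$ and no later $d\theta_j$. Hence these $r$ forms are a basis of $\Omega_0$.

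For $\phi\in\Omega_0$ and $f\in K$ we have
$$\iota\,d(f\phi)=f'\phi+f\,\iota\,d\phi.$$
By (4), the operator $\iota d$ annihilates every $\alpha(u)$ and every $\beta(q)$, including the basis forms. It follows that every $\alpha(u)$ and every $\beta(q)$ has *constant* coefficients in this basis.

Let $H$ be the $\mathbb C$-span of the $\alpha_i$. We claim that every $\alpha(u)$ lies in $H$. Write $\alpha(u)=\phi+\sum_jb_j\beta_j$ with $\phi\in H$. By (4),
$$\sum_j b_j\,\omega_j\wedge\beta_j=0.$$
If the non-zero forms $\omega_j$ that occur here are known to lie in $H$, this forces all $b_j=0$. The expansion of $\omega_i$ involves only steps before $i$. Induction on $i$ therefore gives $\omega_i\in H$ for all $i$, and the claim follows for every $u$.

To prove the first assertion, write $\alpha(u)=\sum_i a_i\alpha_i$. Choose $c_1=1,c_2,\dots,c_s$ linearly independent over $\mathbb Q$ such that $a_i=\sum_l r_{il}c_l$ with rational $r_{il}$. Put
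$$w_1=u-\sum_i r_{i1}u_i,\qquad w_l=-\sum_i r_{il}u_i\quad(l>1).$$
Since $\alpha$ is $\mathbb Q$-linear, $\sum_lc_l\,\alpha(w_l)=0$. By (3), $e^{w_1}$ is constant, so $u\in\Lambda$.

For the second assertion, put $\omega=\omega(q)\in H$ and write
$$\beta(q)=\phi+\sum_{i\in I}b_i\beta_i,\qquad \phi\in H,\quad b_i\in\mathbb C\setminus\{0\}.$$
By (4),
$$\sum_{i\in I}b_i\,\omega_i\wedge\beta_i=\omega\wedge\phi+\sum_{i\in I}b_i\,\omega\wedge\beta_i.$$
Comparing coefficients gives $\omega_i=\omega$ for $i\in I$, and $\phi=c\,\omega$ for some $c\in\mathbb C$. Applying (3) to $\omega_i-\omega=0$, we find constants $k_i$ and $\lambda_i$ with
$$\Phi'(q_i)=k_iE,\qquad q_i^2=q^2+\lambda_i\qquad(i\in I).$$

Now set
$$g=q-\sum_{i\in I}b_ik_iq_i,\qquad h=\frac1E\Big(\Phi(q)-\sum_{i\in I}b_i\theta_i+c\Big).$$
The identity $\beta(q)-\sum_ib_i\beta_i-c\,\omega=0$ reads $d(Eh)-E\,dg-Eh\,\omega=0$, that is,
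$$dh=dg+hq\,dq. \tag{5}$$
The element $g$ is algebraic over $\mathbb C(q)$. By (5), $dh$ is therefore a multiple of $dq$, so $h$ is algebraic over $\mathbb C(q)$ too. Take a finite extension of $\mathbb C(q)$ containing $h$ and the $q_i$, $i\in I$. The derivation $\partial=d/dq$ extends to it, and (5) becomes $\partial h=\partial g+qh$.

Suppose that $\lambda_i\ne0$ for all $i\in I$. Then $q^2+\lambda_i$ is not a square in $\mathbb C(q)$, so each $q_i$ has trace zero over $\mathbb C(q)$. The trace commutes with $\partial$. Taking the trace and dividing by the degree, we obtain a rational function $h_0\in\mathbb C(q)$ with
$$\partial h_0=1+q\,h_0.$$
Comparing pole orders shows that $h_0$ has no finite pole, and comparing degrees shows that it is not a polynomial. This is a contradiction. Hence some $\lambda_i$ vanishes, and $q=\pm q_i$. $\square$

Many polynomial relations hold on $S$ without holding on $\langle S\rangle$. The idea of the next proof is that a network cannot make use of them, because it is *linear* in the inputs and the softplus neurons once its gates are regarded as coefficients.

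*Proof.* (Theorem 1) By (2), for the first assertion it suffices to show that an $F\in\mathcal N$ vanishing on a Nash manifold $M$ vanishes on $\operatorname{aff}M$. We may assume $\dim M>0$. After composing with an affine parametrization, we may also assume $\operatorname{aff}M=\mathbb R^n$. By Lemma 1, choose $\gamma$ such that $1,\gamma_1,\dots,\gamma_n\in K_0$ are linearly independent over $\mathbb R$, and hence over $\mathbb C$.

Let $\mathcal O$ be the integral domain of complex-valued real analytic functions on $\mathbb R^n$. For $f\in\mathcal O$ we write $\bar f=f\circ\gamma$ for its restriction.

*The induction data.* We go through the neurons in order and maintain the following objects:

- a tower $K$, with its space $\Lambda$, and the algebraic closure $B$ of the field generated over $\mathbb C$ by its generators of types (E) and (G);
- a $\mathbb C$-algebra $A\subset\mathcal O$;
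- functions $v_0=1,\ v_1=x_1,\dots,v_n=x_n,\ v_{n+1},\dots,v_s\in\mathcal O$, such that $\bar v_{n+1},\dots,\bar v_s$ are the generators of type (L), together with the module $V=\sum_jAv_j$;
- a $\mathbb Q$-vector space $\Gamma\subset V$ that contains $\mathbb C$ and $v_{n+1},\dots,v_s$.

We require three properties.

(i) Restriction is injective on $A$, and $\bar A\subset B$.

(ii) For each step of type (G) there is a $p\in V$ with $q_i=\bar p$ and $\Phi(p)\in A$.

(iii) We have $e^u\in A$ for $u\in\Gamma$, $\bar\Gamma\subset\Lambda$, and
$$\operatorname{trdeg}(B/\bar A)=\dim_{\mathbb Q}(\Lambda/\bar\Gamma). \tag{6}$$

We start with $K=K_0$, $A=\Gamma=\mathbb C$ and $s=n$.

Whenever we enlarge $A$, we also add all elements of $\mathcal O$ that are algebraic over it. This preserves (i) and (6). Indeed, a non-zero algebraic element satisfies a polynomial equation over $A$ with non-zero constant term, so its restriction cannot vanish. In particular, $A$ contains $1/a$ whenever $a\in A$ has no zeros, and it contains $e^{ru}$ for rational $r$ whenever it contains $e^u$.

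*Two consequences.* First,
$$\text{restriction is injective on }V. \tag{7}$$
To see this, note that $K_0$ and $B$ are algebraically independent over $\mathbb C$. As $\mathbb C$ is algebraically closed, they are linearly disjoint over $\mathbb C$ (Lang, 2002, Chapter VIII, §4). Thus $1,\gamma_1,\dots,\gamma_n$ are linearly independent over $B$. The generators of type (L) are algebraically independent over $K_0B$. So all $\bar v_j$ are linearly independent over $B$, and (7) follows from (i).

Second,
$$u\in\Lambda\setminus\bar\Gamma\quad\Longrightarrow\quad e^u\in B\text{ is transcendental over }\bar A. \tag{8}$$
Indeed, $B$ contains the exponential of every element of $\Lambda$, by (i) and (iii). Extend $u$ to a basis of $\Lambda$ modulo $\bar\Gamma$. By (ii) and (iii), $B$ is algebraic over the field generated by $\bar A$ and the exponentials of this basis. By (6), these exponentials must be algebraically independent over $\bar A$.

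We now show that the data can be enlarged in three ways.

*Given $p\in V$, we can achieve $e^p\in A$.* If $\bar p\in\bar\Gamma$, then $p\in\Gamma$ by (7), and there is nothing to do.

If $\bar p\in\Lambda\setminus\bar\Gamma$, we adjoin $e^p$ to $A$ and $p$ to $\Gamma$. By (8), property (i) persists and both sides of (6) decrease by one.

If $\bar p\notin\Lambda$, then $e^{\bar p}\notin K$ by Proposition 1. We append it as a step of type (E). Both sides of (6) increase by one, and we are in the previous case.

*Given a positive $a\in A$, we can achieve $\log a\in V$.* Put $v=\log a$. If $\bar v\in K$, then $\bar v\in\Lambda$ by Proposition 1. Since $e^{\bar v}\in\bar A$, (8) gives $\bar v=\bar u$ for some $u\in\Gamma$. By (i), $a=e^u$ on $\mathbb R^n$. So $v-u$ is constant and $v\in V$.

If $\bar v\notin K$, we append $\bar v$ as a step of type (L), and adjoin $v$ to the $v_j$ and to $\Gamma$. Neither side of (6) changes.

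*Given a real-valued $p\in V$, we can achieve $\Phi(p)\in A$.* If $\bar p$ is constant or equals some $\pm q_i$, this already holds by (7), (ii) and $\Phi(-t)=1-\Phi(t)$.

Otherwise we first append $e^{-\bar p^2/2}$ as a step of type (E), unless it already lies in $K$. Such a step increases both sides of (6) by one. By Proposition 1, $\Phi(\bar p)$ does not lie in the resulting field. We append it as a step of type (G) and adjoin $\Phi(p)$ to $A$. This preserves (i), (ii) and (iii).

*Conclusion.* Let $p\in V$ be a preactivation. The functions $e^p$, $\mathrm{sig}(p)$, $\tanh(p)$, $\tanh(\mathrm{sp}(p))$ and $\sin p$ are rational in $e^p$ or $e^{\mathrm ip}$, with denominators that have no zeros. They can therefore be put into $A$, and so can $\Phi(p)$. Since $V$ is an $A$-module containing $1$ and $p$, it then contains these functions as well as $\mathrm{SiLU}(p)$, $\mathrm{Mish}(p)$ and $\mathrm{GELU}(p)$. The function $\mathrm{sp}(p)=\log(1+e^p)$ can be put into $V$ too.

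After all neurons have been treated, we have $F\in V$. As $\bar F=0$, (7) gives $F=0$.

For the second assertion, choose affine functions $\ell_1,\dots,\ell_r$ such that $\ell_j$ vanishes on $\operatorname{aff}M_j$ and $\ell_j(x_0)\neq0$. Since $\sigma$ is not a polynomial, there is a $c$ with $\sigma^{(r)}(c)\ne0$. Consider
$$F(x)=\sum_{J\subset\{1,\dots,r\}}(-1)^{r-|J|}\,\sigma\Big(c+\varepsilon\sum_{j\in J}\ell_j(x)\Big).$$
Wherever some $\ell_j$ vanishes, the terms cancel in pairs. On the other hand,
$$F(x_0)=\varepsilon^r\sigma^{(r)}(c)\prod_j\ell_j(x_0)+O(\varepsilon^{r+1}),$$
which is non-zero for small $\varepsilon>0$. $\square$

## 4 UNIQUENESS OF THE WEIGHTS

In this section, $\sigma$ is one of sigmoid, tanh, SiLU, GELU, or the common tanh approximation of GELU. The last one is $t\,\mathrm{sig}(P(t))$ with $P(t)=2\sqrt{2/\pi}\,(t+0.044715\,t^3)$.

We call a layered network (1) *reduced* if, for every hidden layer $l$,

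- no row of $W_l$ is zero;
- no two rows of $(W_l,b_l)$ are equal or opposite;
- no column of $W_{l+1}$ is zero.

The output may be vector-valued.

**Theorem 2.** *Let $\sigma$ be one of these five activations, and let $M$ be a Nash manifold with $\operatorname{aff}M=\mathbb R^n$. If two reduced layered $\sigma$-networks agree on $M$, then they agree on $\mathbb R^n$ and have the same depth and the same layer widths. After a permutation within each hidden layer, corresponding preactivations agree up to sign on $\mathbb R^n$, and corresponding weights agree up to sign. The parameters of one network, the permutations and the signs of the preactivations determine all parameters of the other.*

For example, restricting the input to a sphere or an ellipsoid in dimension $n\ge2$ creates no new coincidences between such networks.

For the proof, let $\tau=\sigma-\tfrac12$ for sigmoid, $\tau=\sigma$ for tanh, and $\tau(t)=\sigma(t)-t/2$ in the other three cases. Then $\tau$ is odd or even.

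**Proposition 2.** *Let $\sigma$ be one of these five activations and $M$ a Nash manifold. Let $f_1,\dots,f_m$ be preactivations of $\sigma$-networks, taken from any layers. Assume that on $M$ they are non-constant and pairwise distinct up to sign. Then no non-trivial linear combination of $\tau(f_1),\dots,\tau(f_m)$ agrees on $M$ with an affine function.*

Such a statement fails for softplus, since $\mathrm{sp}(a)+\mathrm{sp}(b-\mathrm{sp}(a))$ is symmetric in $a$ and $b$. This is one reason why Theorem 1 needed its own argument.

*Proof.* (Proposition 2) We regard all neurons as belonging to one network. By Lemma 1, choose $\gamma$ so that the germs $\bar f_j=f_j\circ\gamma$ are still non-constant and pairwise distinct up to sign. Suppose that there is a relation. After omitting the terms with coefficient zero, it gives
$$\sum_jc_j\,\tau(\bar f_j)\in K_0,\qquad c_j\ne0. \tag{9}$$

For GELU, we go through the neurons in order and append steps as in the third enlargement above. We obtain a tower in which $\bar f_j=\pm q_{i(j)}$ for distinct steps $i(j)$ of type (G). Thus
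$$\tau(\bar f_j)=q_{i(j)}\big(\theta_{i(j)}-\tfrac12\big).$$
If $i$ is the largest of these indices, then (9) implies $\theta_i\in K_{i-1}$, a contradiction.

In the other four cases,
$$\tau(t)=\ell(t)\Big(\frac12-\frac1{1+e^{P(t)}}\Big),$$
where $\ell(t)$ is $1$, $2$ or $t$, and $P$ is an odd, strictly increasing polynomial. We go through all preactivations $p$ in order. Whenever $P(\bar p)\notin\Lambda$, we append $e^{P(\bar p)}$ as a step of type (E), which Proposition 1 allows. We obtain a tower whose steps all have type (E), with $u_i$ real on the real axis, and with $P(\bar f_j)\in\Lambda$ for all $j$.

Define the *level* of $f_j$ as the largest $i$ for which $u_i$ occurs in $P(\bar f_j)$. If the level is $i$, then $P(\bar f_j)\in K_{i-1}$. Hence $\bar f_j\in K_{i-1}$ and $\tau(\bar f_j)\in K_i$.

Let $i$ be the highest level in (9), and let $J$ be the set of indices of that level. Since $\tau$ is odd or even, we may replace any $f_j$ by $-f_j$. We can then write
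$$P(\bar f_j)=w_j+\frac{k_j}{N}\,u_i\qquad(j\in J),$$
with positive integers $k_j,N$ and with $w_j\in\mathbb R+\sum_{l<i}\mathbb Qu_l$. The pairs $(k_j,w_j)$ are distinct because $P$ is injective on $\mathbb R$. With $z=e^{u_i/N}$, relation (9) yields
$$\sum_{j\in J}\frac{c_j\,\ell(\bar f_j)}{1+e^{w_j}z^{k_j}}\in K_{i-1}. \tag{10}$$
The numerators are non-zero elements of $K_{i-1}$, and $z$ is transcendental over $K_{i-1}$. So the sum in (10), as a rational function of $z$ over $K_{i-1}$, has no pole.

Choose $j\in J$ with $k_j$ maximal. The $j$-th term has a pole at
$$z_0=\exp\big((\pi\mathrm i-w_j)/k_j\big)\in K_{i-1}.$$
If the term with index $j'$ has the same pole, then
$$w_{j'}+\frac{k_{j'}}{k_j}(\pi\mathrm i-w_j)\in\pi\mathrm i+2\pi\mathrm i\,\mathbb Z.$$
On the real axis, the imaginary part shows that $k_{j'}/k_j$ is an odd integer, hence equal to $1$. The real part then gives $w_{j'}=w_j$, so $j'=j$. The pole therefore does not cancel, a contradiction. $\square$

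*Proof.* (Theorem 2) Call the networks $F$ and $G$. Let $U_l$ be the span of the affine functions and of all $\tau(p)$, where $p$ runs over the preactivations in the first $l$ hidden layers of both networks. Since $\sigma-\tau$ is affine, induction shows that the components of $p_{l+1}$ lie in $U_l$.

We first show that restriction to $M$ is injective on $U_l$. For $l=0$ this is the assumption on $M$. Suppose that it holds for $l-1$. Choose one representative, up to sign, of each non-constant preactivation in the first $l$ hidden layers. These representatives lie in $U_{l-1}$, so they remain non-constant and distinct up to sign on $M$. By Proposition 2, the functions
$$1,\ x_1,\dots,x_n,\quad \tau(p)\ \ (p\text{ a representative}) \tag{11}$$
are linearly independent on $M$. They span $U_l$, which proves the claim. In particular, $F=G$ on $\mathbb R^n$, and (11) is a basis of $U_l$.

We say that a class $\pm p$ *occurs* in a function if $\tau(p)$ has a non-zero coefficient in the expansion of that function in this basis. In either network, for $l\ge1$,
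$$p_{l+1,j}=\sum_k(W_{l+1})_{jk}\,\tau(p_{l,k})+R_{l,j}, \tag{12}$$
where only classes from layers before $l$ of the same network occur in $R_{l,j}$.

Next, the hidden preactivations of a reduced network are non-constant and pairwise distinct up to sign. This is clear for the first layer. Suppose that it holds up to layer $l$. By (12), a class of layer $l$ occurs in each hidden preactivation of layer $l+1$. This distinguishes it from the constants and from all earlier preactivations. If two preactivations of layer $l+1$ agreed up to sign, then by (12) their rows of weights would agree up to that sign, and then so would their biases. This is excluded.

We can now read off the network from its output. Start with the classes that occur in a component of the output, add the classes that occur in those, and continue. By (12), and since no column of weights is zero, this produces exactly the classes of the hidden neurons. Since no row of weights is zero, the layer of a class is the largest number of classes in a chain that starts with it and in which each class occurs in the preceding one.

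Both descriptions depend only on the function $F=G$. Hence the two networks have the same classes in each layer. By (12), the signs of the preactivations determine the weights of $G$ from those of $F$, and change them at most by a sign. The same is immediate for the first layer. Finally, the preactivations and the weights determine the biases. $\square$

## 5 NARROW NETWORKS ON POLYTOPES

The networks in the second part of Theorem 1 become wider as the number of hyperplanes grows. For sigmoid and tanh, some growth is unavoidable when the hyperplanes are non-parallel, and depth cannot replace it.

**Theorem 3.** *Let $n\ge2$, let $\sigma$ be sigmoid or tanh, and let $F,G\in\mathcal{NN}_\sigma(w)$. If $F$ and $G$ agree on non-empty relatively open subsets of more than $4w^2$ pairwise non-parallel hyperplanes, then $F=G$ on $\mathbb R^n$.*

*Proof.* By analyticity, $F$ and $G$ agree on the whole hyperplanes. Let $U_l'$ be the span of $1$ and of all $\tau(p)$ from the first $l$ hidden layers of both networks. Its elements are bounded, and it contains the components of $p_2,\dots,p_{l+1}$.

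The function $F-G$ is the sum of a linear function and an element of some $U_l'$; the linear part can arise only from a network without hidden layers. As $F-G$ vanishes on two non-parallel hyperplanes, the linear part is zero.

Let $\ell_1,\dots,\ell_s$, with $s\le2w$, represent the non-constant first-layer preactivations of both networks up to sign. Each $\ell_i$ is constant on the hyperplanes of one direction only. Each $\ell_i\pm\ell_j$ with $i<j$ vanishes on at most one hyperplane. Together this concerns at most $s^2\le4w^2$ directions. On one of the given hyperplanes $M$, the $\ell_i$ are therefore non-constant and pairwise distinct up to sign.

We show by induction that restriction to $M$ is injective on $U_l'$. This is clear for $l=0$. If it holds for $l-1$, then representatives of the non-constant preactivations of layers $2,\dots,l$ remain non-constant and distinct up to sign on $M$. Being bounded, they also differ on $M$ from every $\pm\ell_i$. Proposition 2 now gives injectivity on $U_l'$. Since $F-G$ vanishes on $M$, it vanishes identically. $\square$

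For sigmoid or tanh networks of width $n\ge2$, Corollary 1 and Theorem 3 leave only polyhedral domains with at most $4n^2$ facet directions as possible semialgebraic exceptions. Such exceptions do occur.

**Example 3.** *In $\mathcal{NN}_{\tanh}(2)$, consider*
$$F=\tanh1+\tanh(2x_1-1),\qquad G=\tanh(1-2x_2)+\tanh(2x_1+2x_2-1).$$
*These functions agree on the three lines $x_1=0$, $x_2=0$ and $x_1+x_2=1$. At the centre $(1/3,1/3)$ of the enclosed triangle, $F-G=\tanh1-3\tanh(1/3)<0$.*

## 6 FINITE SAMPLES AND STABILITY

Fix an architecture with activations from $\Sigma$, and write $F_\vartheta$ for its output with parameters $\vartheta\in\mathbb R^d$. This function is jointly analytic in $\vartheta$ and $x$. Combined with two general results on analytic families, Theorem 1 gives a finite version of uniqueness and a substitute for the maximum principle for differences.

**Corollary 3.**

1. *Let $M$ be a Nash manifold with $\operatorname{aff}M=\mathbb R^n$. For almost every choice of $2d+1$ points on $M$, the following holds for all $\vartheta,\eta\in\mathbb R^d$: if $F_\vartheta$ and $F_\eta$ agree at these points, then they agree on $\mathbb R^n$.*

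2. *Let $S$ be compact and semialgebraic with $\langle S\rangle=\mathbb R^n$, and let $R>0$. There are $C,\kappa>0$, depending on $S$, $R$ and the architecture, such that for $\|\vartheta\|,\|\eta\|\le R$,*
$$\max_{\|x\|\le R}|F_\vartheta(x)-F_\eta(x)|\le C\Big(\max_{x\in S}|F_\vartheta(x)-F_\eta(x)|\Big)^{\kappa}.$$

*Proof.* Consider an analytic family of functions with $d$ parameters on a connected analytic manifold. Sontag (2002) shows that almost every tuple of $2d+1$ points distinguishes all pairs of members that differ somewhere on the manifold. The first assertion follows from this and Theorem 1.

For the second, both maxima are continuous subanalytic functions of $(\vartheta,\eta)$ on a compact set. By Theorem 1, the maximum on the left vanishes wherever the one on the right does. The estimate is then the Łojasiewicz inequality for such a pair of functions (Bierstone & Milman, 1988, Theorem 6.4). $\square$

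The exponent cannot be taken equal to one in general. For the unit sphere and sufficiently large $R$, Example 2 forces $\kappa\le1/2$ already for one hidden layer of width $n$.

## 7 CONCLUSION

For networks with activations from $\Sigma$, we determined exactly which values are fixed by the values on a semialgebraic set. Boundary uniqueness holds on every non-polyhedral semialgebraic domain, at any width and depth. For reduced layered sigmoid, tanh, SiLU and GELU networks it extends to the weights, up to permutations and signs. The arctan example shows that the maximum principle, analyticity and monotonicity together do not imply this behaviour.

Two questions remain open. We have not classified the polytopes with few facet directions on which uniqueness holds at width $n$; in particular, we do not know the answer for the cube in dimension $n\ge2$. We also have no explicit bounds for the constants in Corollary 3.

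## REPRODUCIBILITY STATEMENT

This work is theoretical and uses no data or experiments. Apart from the cited results, all proofs are given in the main text or the appendix.

## A APPENDIX

### PROOF LEMMA 1

*Proof.* Let $m=\dim M$. Locally inverting a suitable coordinate projection gives an analytic, semialgebraic chart $\varphi:(\mathbb R^m,0)\to M$. Since $M$ is connected, $f\mapsto f\circ\varphi$ is injective on $U$. Since $U$ has finite dimension, there is an integer $N\ge2$ such that, for every non-zero $f\in U$, the Taylor series of $f\circ\varphi$ has a non-zero term of degree less than $N$.

Put $a_j=N^m+N^{j-1}$ and
$$\gamma(t)=\varphi(t^{a_1},\dots,t^{a_m}).$$
This germ is analytic and semialgebraic, so its components are algebraic over $\mathbb R(t)$.

Under this substitution, the monomial with multi-index $\nu$ becomes $t$ raised to the power
$$N^m|\nu|+\sum_j\nu_jN^{j-1}.$$
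If $|\nu|<N$, the last sum is less than $N^m$ and determines $\nu$, by expansion in base $N$. The monomials of lowest degree in $f\circ\varphi$ therefore give distinct powers of $t$, and all monomials of higher degree give larger powers. Hence $f\circ\gamma\neq0$ for every non-zero $f\in U$. $\square$
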